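\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\title{\large\textbf{A first-moment proof of selection consistency for hierarchical nonlocal priors in logistic regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical nonlocal priors combine a product moment (pMOM) density for the regression coefficients with an Inverse-Gamma density for its scale. Cao and Lee obtained strong model selection consistency for these priors in logistic regression with sub-exponentially many covariates, by expanding the marginal likelihoods around maximum likelihood estimators. In this paper, we give a short, self-contained proof that uses no such expansion. Since a likelihood ratio has mean one, a model with many spurious covariates is controlled by the prior mass of a single ball, and one elementary inequality for the logistic likelihood disposes of everything else. The only probabilistic tools are the inequalities of Markov and Hoeffding. The argument also lowers the constant in the beta-min condition. We make explicit an identifiability requirement that the original proof uses and that cannot be omitted.
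\end{abstract}

\section{Introduction}\label{sec:intro}

When a regression has many more covariates than observations, a basic task is to find the few that matter. A Bayesian analysis does this through a posterior distribution over subsets of covariates. It is said to have \emph{strong selection consistency} if the posterior probability of the true subset tends to one. In Gaussian linear models this property can often be read off from explicit marginal likelihoods. In logistic regression there are no such formulas, and most of the effort usually goes into approximating the marginal likelihoods uniformly over a very large collection of models.

We are concerned with nonlocal priors \citep{JR2010}, whose densities vanish when an included coefficient is zero. Their consistency in linear regression was studied by \citet{JR2012} and \citet{Shin2018}. Giving the scale of the product moment (pMOM) density an Inverse-Gamma prior leads to the hyper-pMOM prior, which was analyzed by \citet{Wu2020} in generalized linear models of fixed dimension and by \citet{CKG2020} in high-dimensional linear models. \citet{CL} established its strong selection consistency in logistic regression with $\log p=o(n)$.

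Our purpose is to prove the theorem of Cao and Lee without approximating the marginal likelihood of any competing model. We divide the wrong models into two classes. A model in the first class adds at least twice as many spurious covariates as it omits true ones. Its likelihood ratio is negligible outside a small ball around the truth, and the expected contribution of that ball is exactly its prior mass. The prior charges roughly $p^{-(2+\delta)}$ for each extra dimension, hence at least $p^{-(1+\delta/2)}$ for each spurious covariate, and this beats the $p$ ways of choosing the covariate. A model in the second class has bounded size and omits a true covariate, so its likelihood ratio is negligible everywhere.

Section \ref{sec:model} specifies the model and the prior. Section \ref{sec:main} states the results and relates the argument to earlier work, and Section \ref{sec:disc} contains some closing remarks. Complete proofs are in the Supplementary Material below.

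\section{Methodology}\label{sec:model}

\subsection{Variable Selection in Logistic Regression}

The setting is that of \citet{CL}. The design $X=(x_{ij})\in\bbR^{n\times p}$ is deterministic, with rows $x_i^\top$ and standardized columns, so that $\sum_i x_{ij}^2=n$. The responses $y_i\in\{0,1\}$ are independent, with log-likelihood
\[
L_n(\beta)=\sum_{i=1}^n\big\{y_ix_i^\top\beta-\psi(x_i^\top\beta)\big\},\qquad \psi(\theta)=\log(1+e^\theta).
\]
A model is a set $k\subseteq\{1,\dots,p\}$, and $\bbR^k$ denotes the vectors in $\bbR^p$ that vanish outside $k$. We write $\beta_k$ and $X_k$ for the coordinates and columns indexed by $k$.

\subsection{Hierarchical Nonlocal Priors}

Fix an integer $r\ge1$ and put $\nu=r+1/2$. Let $U$ be a $p\times p$ positive definite matrix with principal submatrices $U_k$, and let $m_n$ be a positive integer. The hyper-pMOM prior is
\begin{gather*}
\pi(\beta_k\mid\tau,k)=c_k\,\tau^{-\nu|k|}\exp\Big(-\frac{\beta_k^\top U_k\beta_k}{2\tau}\Big)\prod_{j\in k}\beta_j^{2r},\\
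\pi(\tau)=\frac{\lambda_2^{\lambda_1}}{\Gamma(\lambda_1)}\tau^{-\lambda_1-1}e^{-\lambda_2/\tau},\qquad
\pi(k)\propto\mathbf 1(|k|\le m_n),
\end{gather*}
where $c_k^{-1}=\int \exp(-u^\top U_ku/2)\prod_{j\in k}u_j^{2r}\,du$. Integration over $\tau$ gives a probability measure $\Pi_k$ on $\bbR^k$ with density
\begin{equation}\label{density}
\gamma_k\,\lambda_2^{\lambda_1}\,Q(\beta)^{-\nu|k|-\lambda_1}\prod_{j\in k}\beta_j^{2r},\qquad
Q(\beta)=\lambda_2+\frac{\beta^\top U\beta}{2},\quad
\gamma_k=c_k\frac{\Gamma(\nu|k|+\lambda_1)}{\Gamma(\lambda_1)}.
\end{equation}
For the empty model, $\Pi_k$ is the point mass at zero. The posterior probability $\pi(k\mid y)$ is proportional to $\int e^{L_n}\,d\Pi_k$ for $|k|\le m_n$.

\section{Main Results}\label{sec:main}

Let $\beta_0$ be the true coefficient vector, which may depend on $n$, and let $t$ be its support. The size $s=|t|$ is fixed. Probabilities and expectations are taken under $\beta_0$. Define
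\[
H_n(\beta_k)=\sum_{i=1}^n\psi''(x_{ik}^\top\beta_k)\,x_{ik}x_{ik}^\top,\qquad
\Lambda_\zeta=\max_{|k|\le\zeta}\lambda_{\max}(n^{-1}X_k^\top X_k),
\]
where $x_{ik}$ is the restriction of $x_i$ to $k$. The symbol $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ means that it holds in both directions. Conditions (A1)--(A4) are those of \citet{CL}.

\medskip
\noindent\textbf{Condition (A1)} $\log n\lesssim\log p=o(n)$ and $m_n=O\big((n/\log p)^{(1-d')/2}\wedge p\big)$.

\smallskip
\noindent\textbf{Condition (A2)} There are constants $C,\lambda>0$ and $0\le d<(1+d)/2\le d'\le1$ such that $\max_{i,j}|x_{ij}|\le C$, $\|\beta_0\|_2^2=O((\log p)^d)$ and
\[
\lambda\le\min_{|k|\le m_n}\lambda_{\min}\big(n^{-1}H_n(\beta_{0,k})\big)\le\Lambda_{m_n}\le C^2\Big(\frac{n}{\log p}\wedge\log p\Big)^d.
\]

\noindent\textbf{Condition (A3)} For a constant $c_0>0$,
\[
\min_{j\in t}\beta_{0,j}^2\ge c_0\,s\,\Lambda_s\Big(\frac{\log p}{n}\vee\frac1{\log p}\Big).
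\]

\noindent\textbf{Condition (A4)} There are constants $\delta,a_1,a_2>0$ such that $\lambda_2^{\nu}\asymp n^{-1/2}p^{2+\delta}$, and $\lambda_1$ and all eigenvalues of $U$ lie in $(a_1,a_2)$.

\medskip
One further requirement is implicit in \citet{CL}, and we state it separately.

\medskip
\noindent\textbf{Condition (A0)} $s\le m_n$, and at least one of the following holds: (i) $m_n\to\infty$; (ii) the lower eigenvalue bound in (A2) also applies to the unions $k\cup t$ with $|k|\le m_n$.

\medskip
The original proof uses $s\le m_n$ when it divides by $\pi(t\mid y)$. It uses (ii) when it treats every union $k\cup t$ as an admissible model, at the start of the proof of its Theorem 3.2. Alternative (i) says that nothing has to be added to the printed conditions when $m_n$ diverges.

For bounded $m_n$, consistency can fail without (A0). Take $n$ even, $p=n$, $m_n=1$, $U=I_p$ and $\beta_0=(1,0,\dots,0)^\top$, and let all columns of $X$ equal one balanced vector of signs. With $\lambda_1,\lambda_2$ as in (A4), Conditions (A1)--(A4) hold for any $c_0$ and all large $n$, with $d=0$, $d'=C=1$ and $\lambda=e/(1+e)^2$. Yet $\pi(t\mid y)\le1/p$ by symmetry.

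\subsection{Model Selection Consistency}

The three statements below correspond to Theorems 3.1--3.3 of \citet{CL}. The first needs no lower bound on the signals.

\begin{theorem}[No super set]\label{thm:super}
If Conditions (A1), (A2) and (A4) hold, then $\pi(k\supsetneq t\mid y)\toP0$.
\end{theorem}

To exclude the models that omit a true covariate, we require that the constant in (A3) satisfies
\begin{equation}\label{c0}
c_0\ge\frac1{(1-\epsilon_0)\lambda}\Big\{2(3+\delta)+\frac5{(1-\epsilon_0)\lambda}\Big\}\quad\text{for some constant }\epsilon_0\in(0,1).
\end{equation}

\begin{theorem}[Posterior ratio consistency]\label{thm:ratio}
If Conditions (A0)--(A4) and \eqref{c0} hold, then
\[
\max_{k\ne t}\frac{\pi(k\mid y)}{\pi(t\mid y)}\toP0.
\]
\end{theorem}

For their main theorem, Cao and Lee enlarge $2(3+\delta)$ in \eqref{c0} to $2(9+2\delta)$. The enlargement turns out to be unnecessary.

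\begin{theorem}[Strong selection consistency]\label{thm:strong}
If Conditions (A0)--(A4) and \eqref{c0} hold, then
\[
\pi(t\mid y)\toP1.
\]
\end{theorem}

\subsection{Comparison with Existing Work}

The proof in \citet{CL} follows the method of \citet{NSH2019}, from which it takes uniform bounds on maximum likelihood estimators and on Hessians. It also uses estimates for Gaussian product moments from \citet{JR2012}, a bound on maximized likelihood ratios from \citet{LC2021}, and a sub-Gaussian inequality for the standardized score with a constant close to one. That constant matters there because the likelihood gained by overfitting is compared directly with the prior penalty. None of these ingredients is needed here. We average the gain instead of maximizing it, and the average is exactly one. For overfitted models, concentration serves only to choose the radius of a ball, where any constant will do.

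Later work has sharpened the expansion method. \citet{LCM2025} prove refined Laplace approximations for a fractional posterior with a data-dependent Gaussian prior. \citet{LL2026} place marginal likelihoods between two Gaussian integrals, control projected scores, and sum over models by fractional moments of the resulting bounds. Both papers go beyond ours in allowing growing sparsity and other response distributions. Neither covers the hyper-pMOM prior; for example, Li and Lu assume a positive product density and a prior that penalizes model size. Compared with their arguments, ours needs no Gaussian approximation of an integrand, no determinant and no projected score.

Our two basic devices are known. Ruling out a large model by comparing the prior masses of neighborhoods of the truth is the approach of \citet{GLV2008} and \citet{YP2017}, which are the closest precedents for our method. For the ordinary posterior, their general theorems involve entropy or testing conditions. We replace these by the self-concordance inequality for the logistic loss \citep{Bach2010}, combined with a coordinatewise bound on the score as in the contraction theory of \citet{Atchade2017}. Removing large models before invoking the beta-min condition is also a familiar step \citep{CSV2015}. What we add is the observation that these devices suffice for the present theorem, once the models are divided as in Section \ref{sec:intro} and the radius is matched to the number of spurious covariates. No result from these papers is used without proof.

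\section{Discussion}\label{sec:disc}

The proof shows what each assumption is for. The exponent $2+\delta$ in (A4) pays for the spurious covariates in the first class of models. The upper bound on $\Lambda_{m_n}$ in (A2) is never used. The term $1/\log p$ in (A3) serves only to absorb a fixed power of $n$ in the last step.

We have kept to logistic regression with a true model of fixed size, as in the theorem of Cao and Lee. The mean-one identity and the prior calculation do not depend on the response distribution. An extension to another generalized linear model would therefore need only a substitute for the likelihood bounds in Lemma \ref{lem:lik}. Allowing $s$ to grow would require tracking constants that we have left unspecified.

\newpage
\section*{Supplementary Material}

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean norm. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform in $k$ and $\beta$. The conditions give $p\to\infty$ and, as $d'\ge1/2$, $m_n=O((n/\log p)^{1/4})$. Standardization and $\psi''\le1/4$ give $\lambda\le1/4$, and $\Lambda_s\ge1$ if $s\ge1$. Put
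\[
\ell(\beta)=L_n(\beta)-L_n(\beta_0),\qquad z=\sqrt n\,(\beta-\beta_0),\qquad
Z_k=\int e^{\ell}\,d\Pi_k,\qquad W=\Pi_t\big(\|z\|\le2\sqrt s\big),
\]
so that $\pi(k\mid y)/\pi(t\mid y)=Z_k/Z_t$. For a model $k$, write $v=|k\setminus t|$. The models $k\ne t$ with $|k|\le m_n$ are divided into
\[
M_1=\{k:v\ge2|t\setminus k|\}\qquad\text{and}\qquad M_2=\{k:v<2|t\setminus k|\}.
\]
Note that $v\ge1$ on $M_1$, and that at most $2^sp^v$ models share a given value of $v$.

Let $\xi=n^{-1/2}X^\top(y-\bbE y)$ and
\[
\cE=\Big\{\max_j\xi_j^2\le\log p,\quad \|\xi_t\|^2\le\sqrt{\log p}\Big\}.
\]
Hoeffding's inequality gives $P(|\xi_j|>u)\le2e^{-2u^2}$, and $\bbE\|\xi_t\|^2\le s/4$. Hence $P(\cE^c)\le2/p+s/(4\sqrt{\log p})\to0$. The three lemmas used below are deterministic and are proved at the end.

\begin{proof}[Proof of Theorem \ref{thm:super}]
We first assume (A0) as well, and show that
\begin{equation}\label{goal}
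\sum_{k\in M_1}Z_k/Z_t\toP0 .
\end{equation}
By Lemmas \ref{lem:lik}(a) and \ref{lem:prior}(a),
\begin{equation}\label{denominator}
Z_t\ge Wp^{-o(1)}\ \text{ on }\cE,\qquad\text{and}\qquad W\ge n^{-O(1)}p^{-(2+\delta)s}.
\end{equation}
In particular $W\ge p^{-O(1)}$, so we can fix a constant $A\ge s+1$ with $p^{-Av}\le Wp^{-(1+\delta/3)v}$ for all $v\ge1$.

Let $k\in M_1$ and $T=Av\log p$. Then $|k\cup t|\log p\le T$ and $|k\cup t|\,T=O(m_n^2\log p)=o(n)$. Lemma \ref{lem:lik}(b) with $\lambda'=\lambda/2$ shows that, on $\cE$, we have $e^\ell\le p^{-Av}$ outside the nonrandom ball
\[
B_k=\{\beta\in\bbR^k:\|z\|^2\le Kv\log p\},\qquad K=36A/\lambda^2.
\]
Since $\bbE e^{\ell(\beta)}=1$ for every $\beta$, Fubini's theorem and Lemma \ref{lem:prior}(b) give
\[
\bbE[\mathbf 1_\cE Z_k]\le p^{-Av}+\Pi_k(B_k)\le2Wp^{-(1+\delta/3)v}.
\]
Summing over $k$ and using \eqref{denominator}, we obtain
\[
\bbE\Big[\mathbf 1_\cE\sum_{k\in M_1}\frac{Z_k}{Z_t}\Big]\le 2^{s+1}p^{o(1)}\sum_{v\ge1}p^{-\delta v/3}\longrightarrow0,
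\]
and \eqref{goal} follows from Markov's inequality.

Every strict superset of $t$ of size at most $m_n$ lies in $M_1$. If the sum is restricted to these models, (A0) is not needed: there are none when $s>m_n$, and the eigenvalue bound for $k\cup t=k$ is already part of (A2).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ratio} and \ref{thm:strong}]
Both theorems follow if $\sum_{k\in M_1\cup M_2}Z_k/Z_t\toP0$. By \eqref{goal}, only $M_2$ remains, and we may assume $s\ge1$ since otherwise it is empty. Set
\[
\lambda'=(1-\epsilon_0)\lambda,\qquad b_n=\log p\vee\frac n{\log p},\qquad T=(5+\delta)sb_n,
\]
and note that $\sqrt n\le b_n=o(n)$.

A model $k\in M_2$ omits an element of $t$ and has $v<2s$. Thus $|k\cup t|\le3s$, and Lemma \ref{lem:lik}(b) applies. Suppose that $\cE$ occurs and $\ell(\beta)\ge-T$ for some $\beta\in\bbR^k$. Then
\[
\Big(6+2\delta+\frac5{\lambda'}\Big)sb_n\;\le\;\lambda'\|z_t\|^2\;\le\;\Big(10+2\delta+\frac2{\lambda'}\Big)sb_n,
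\]
where the left inequality comes from (A3) and \eqref{c0} at an omitted coordinate, and the right one from the lemma. This is impossible because $\lambda'<1/4$. Hence $Z_k\le e^{-T}$ on $\cE$. As $|M_2|\le2^sp^{2s}$, \eqref{denominator} shows that, on $\cE$,
\[
\sum_{k\in M_2}\frac{Z_k}{Z_t}\le n^{O(1)}p^{(4+\delta)s+o(1)}e^{-(5+\delta)sb_n}\le e^{-(s-o(1))b_n}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}[Likelihood]\label{lem:lik}
Assume (A0)--(A2), and fix $\lambda'\in(0,\lambda)$ and a sequence $\eta_n\to0$. For large $n$, the following hold on $\cE$.
\begin{enumerate}
\item[(a)] If $\beta\in\bbR^t$ and $\|z\|\le2\sqrt s$, then $\ell(\beta)\ge-o(\log p)$.
\item[(b)] Let $k\ne t$, $|k|\le m_n$, $q=|k\cup t|$ and $q\log p\le T\le\eta_nn/q$. If $\beta\in\bbR^k$ and $\ell(\beta)\ge-T$, then
\[
\|z\|\le\frac{3\sqrt T}{\lambda'}\qquad\text{and}\qquad\lambda'\|z_t\|^2\le2T+\frac{v\log p}{\lambda'}.
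\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_i=x_i^\top\beta_0$, $u_i=x_i^\top z/\sqrt n$ and $H=n^{-1}\sum_i\psi''(\theta_i)x_ix_i^\top$. By Taylor's formula,
\[
\ell(\beta)=\xi^\top z-D,\qquad D=\sum_{i=1}^nu_i^2\int_0^1(1-\alpha)\,\psi''(\theta_i+\alpha u_i)\,d\alpha .
\]
Since $\psi''\le1/4$, we have $D\le\sum_iu_i^2/8\le\|z\|_1^2/8$. In case (a) this gives $\ell(\beta)\ge-2\sqrt s(\log p)^{1/4}-s^2/2$.

For (b), note that $|(\log\psi'')'|=|1-2\psi'|\le1$, so $\psi''(\theta+u)\ge e^{-|u|}\psi''(\theta)$. Moreover, for $u>0$,
\[
\int_0^1(1-\alpha)e^{-\alpha u}\,d\alpha=\frac{e^{-u}+u-1}{u^2}\ge\frac1{2+u},
\]
because $(2+u)e^{-u}+u-2$ vanishes at zero and is increasing. As $|u_i|\le C\sqrt{q/n}\,\|z\|$, these facts and Lemma \ref{lem:eig} yield
\begin{equation}\label{curvature}
(\lambda-o(1))\|z\|^2\le z^\top Hz\le2D+C\sqrt{q/n}\,\|z\|\,D .
\end{equation}
Let $G=T+\sqrt{v\log p}\,\|z_{k\setminus t}\|$. On $\cE$, the inequality $D\le T+\xi^\top z$ gives both
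\[
D\le G+(\log p)^{1/4}\|z\|\qquad\text{and}\qquad D\le T+\sqrt T\,\|z\|.
\]
Apply these to the first and second occurrence of $D$ in \eqref{curvature}, respectively. Since $\log p\le T$ and $qT\le\eta_nn$,
\[
(\lambda-o(1))\|z\|^2\le2G+\frac{2\sqrt T\,\|z\|}{(\log p)^{1/4}}+C\sqrt{\eta_n}\,\|z\|\big(\sqrt T+\|z\|\big)\le2G+o\big(T+\|z\|^2\big).
\]
Because $T\le G$, it follows for large $n$ that
\[
\lambda'\|z\|^2\le2G=2T+2\sqrt{v\log p}\,\|z_{k\setminus t}\|.
\]
The right side is at most $2T+2\sqrt T\|z\|$, which gives the first claim as $\lambda'<1/4$. It is also at most $2T+v\log p/\lambda'+\lambda'\|z_{k\setminus t}\|^2$, which gives the second.
\end{proof}

\begin{lemma}[Prior mass]\label{lem:prior}
Assume (A1), (A2) and (A4), and fix $K>0$. For large $n$,
\begin{enumerate}
\item[(a)] $W\ge n^{-O(1)}p^{-(2+\delta)s}$;
\item[(b)] $\Pi_k(\|z\|^2\le Kv\log p)\le Wp^{-(1+\delta/3)v}$ for every $k\in M_1$.
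\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{density}, the density of $z_k$ under $\Pi_k$ is
\begin{equation}\label{zdensity}
\gamma_k\Big(\frac{\lambda_2}{Q(\beta)}\Big)^{\lambda_1}\prod_{j\in k}\frac{(z_j+\sqrt n\,\beta_{0,j})^{2r}}{(nQ(\beta))^{\nu}}.
\end{equation}
Comparing $U_k$ with $a_1I$ and $a_2I$ in the integral defining $c_k$ shows that $|\log c_k|=O(|k|)$. Hence $\gamma_t\gtrsim1$, and $\Gamma(x)\le x^x$ for $x\ge1$ gives $\gamma_k\le(K_1|k|)^{\nu|k|}$ for $k\neq\emptyset$ and a constant $K_1$.

Let $Q_0=Q(\beta_0)\ge\lambda_2$. On the balls in (a) and (b),
\[
\|\beta-\beta_0\|^2=O(n^{-3/4}\log p)=o(\lambda_2),
\]
since $\lambda_2\gtrsim n^{-1/3}p^{2/\nu}$. The function $\sqrt Q$ is Lipschitz with constant $\sqrt{a_2/2}$, so $Q_0/2\le Q(\beta)\le2Q_0$ on these balls. Define
\[
w_j=\frac{(1+\sqrt n\,|\beta_{0,j}|)^{2r}}{(nQ_0)^\nu},\qquad V_k=\Big(\frac{\lambda_2}{Q_0}\Big)^{\lambda_1}\prod_{j\in k}w_j .
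\]

(a) Integrating \eqref{zdensity} for $k=t$ over the unit cube $\{1\le\operatorname{sign}(\beta_{0,j})z_j\le2,\ j\in t\}$ gives
\[
W\gtrsim V_t\ge(\lambda_2/Q_0)^{\lambda_1+\nu s}(n\lambda_2)^{-\nu s}.
\]
Now $(n\lambda_2)^\nu\asymp n^rp^{2+\delta}$, and $Q_0/\lambda_2=O(n^{4/3})$ because $\|\beta_0\|^2=O(n)$. This proves (a).

(b) Let $R^2=Kv\log p\ge1$. On the ball, $z_k$ lies in a cube of volume $(2R)^{|k|}$, and $|z_j+\sqrt n\beta_{0,j}|\le R(1+\sqrt n|\beta_{0,j}|)$. Multiplying the largest value of \eqref{zdensity} by this volume and using $|k|\le(s+1)v$, we get
\[
\Pi_k(\|z\|\le R)\le F^{|k|}V_k,\qquad F=(K_2v^2\log p)^\nu,
\]
for a constant $K_2$. Every $w_j$ is at least $w=(nQ_0)^{-\nu}$, with equality for $j\notin t$. Therefore $V_k\le V_tw^{|k|-s}$, and
\[
\Pi_k(\|z\|\le R)\lesssim W\,F^s\,(Fw)^{|k|-s}.
\]
Here $F^s=p^{o(v)}$. Also $w\lesssim n^{-r}p^{-2-\delta}$ and $v^{2\nu}\lesssim n^{\nu/2}\le n^r$, so $Fw\le p^{-2-\delta+o(1)}$. Finally, $|k|-s=v-|t\setminus k|\ge v/2$ on $M_1$. The mass is thus at most $Wp^{-(1+\delta/2-o(1))v}$, which proves (b).
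\end{proof}

\begin{lemma}[Eigenvalues]\label{lem:eig}
Assume (A0) and (A2), and let $H=n^{-1}\sum_i\psi''(x_i^\top\beta_0)x_ix_i^\top$. Then $z^\top Hz\ge(\lambda-o(1))\|z\|^2$ for all $z\in\bbR^{k\cup t}$ with $|k|\le m_n$.
\end{lemma}

\begin{proof}
This is assumed outright if $|k\cup t|\le m_n$ or if (A0)(ii) holds. Otherwise $m_n\to\infty$ and $v>m_n-s\ge s$. Write $z=z'+z''$, where $z''$ consists of the $s$ coordinates in $k\setminus t$ of smallest absolute value. Then $\|z''\|^2\le s\|z\|^2/v=o(\|z\|^2)$, and $z'$ is supported on a superset of $t$ of size at most $m_n$. The diagonal entries of $H$ are at most one, so
\[
\|H^{1/2}z\|\ge\sqrt\lambda\,\|z'\|-\sqrt s\,\|z''\|\ge(\sqrt\lambda-o(1))\|z\|.\qedhere
\]
\end{proof}

\end{document}
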